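# Noise Makes Primal-Dual Policy Gradient Globally Optimal for Safe Multi-Agent RL on Amenable Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe multi-agent reinforcement learning on a network of $n$ agents, each with an objective and a constraint given by general utilities of its local occupancy measure. The known scalable method for this problem certifies first-order stationarity. We prove that adding independent Gaussian noise to the policy updates yields *global* optimality on amenable networks, which include grids of any dimension and all bounded-degree trees and planar graphs. The utilities may be nonconcave, the policies may have any smooth parameterization, and neighbors may interact arbitrarily strongly. With a regularized dual update, every iterate after a time independent of $n$ has expected optimality gap and mean constraint violation at most $\epsilon$. Amenability is necessary for such a guarantee. With a multiplicative dual update, $\mathcal O(\log n)$ episodes give $\epsilon$-optimality and zero time-averaged violation for *every* agent, and this dependence on $n$ is optimal. For concave utilities, the benchmark can be the best centralized safe policy. The constants grow at least exponentially in $1/\epsilon$.

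## 1 Introduction

In networked multi-agent reinforcement learning (MARL), each agent interacts with a few neighbors, while the joint state and action spaces are exponential in the number of agents [2]. Safety-critical applications add a constraint for each agent. Goals such as exploration and imitation call for nonlinear functions of the occupancy measure, known as general utilities [3].

Ying, Zhang, Ding, Koppel and Lavaei [1] combined these features and gave a primal-dual method that uses only local information. Since global optimization is NP-hard in general, they proved convergence to a first-order stationary point of the Lagrangian. Such a point can be poor. For example, split a path into pairs that earn $1$ if both agents play $+$, earn $1/2$ if both play $-$, and earn nothing otherwise. Playing $-$ everywhere is a strict local maximum with half the optimal value. If safety requires earning $3/4$, it also leaves every agent unsafe.

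Injected noise is the classical remedy for local maxima, but it meets two obstacles here. First, its general guarantees are exponential in the dimension [9], hence in $n$. Second, a bound on a network average says nothing about the safety of a particular agent.

We overcome both obstacles and obtain **global optimality from local gradient updates**. The method never constructs a partition of the network and uses no shared randomness in training. Our contributions are as follows.

- With the dual update of [1] and a noisy actor, the last iterate is nearly globally optimal after a number of episodes that does not depend on $n$ (Theorem 4.3). No concavity, weak coupling or exploration assumption is needed.
- With multiplicative dual variables and locally scaled gradients, all $n$ constraints hold exactly on time average after $\mathcal O(\log n)$ episodes (Theorem 4.4). For concave utilities, a mixture of the iterates is safe and competes with every centralized policy (Theorem 4.5).
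- Amenability in the first result, and the averaging and the factor $\log n$ in the second, cannot be removed (Proposition 4.6).

Appendix A discusses related work and the origins of the tools.

## 2 Problem formulation

The agents $\mathcal N=\{1,\dots,n\}$ are the vertices of a graph $\mathcal G$ with distance $d$. Write $\mathcal N_i^r=\{j:d(i,j)\le r\}$ and $[y]_-=\max\{-y,0\}$. Unmarked norms are Euclidean or spectral.

**Spaces and transitions.** Agent $i$ has finite state and action spaces $\mathcal S_i$ and $\mathcal A_i$. The initial distribution is arbitrary, and the unknown dynamics have the form
$$\mathbb P(s'\mid s,a)=\prod_i\mathbb P_i\big(s_i'\mid s_{\mathcal N_i^1},a_{\mathcal N_i^1}\big).$$

**Policy factorization.** The agents use stationary $\kappa$-hop policies $\pi_\theta(a\mid s)=\prod_i\pi^i_{\theta_i}(a_i\mid s_{\mathcal N_i^\kappa})$, where $\theta_i\in[-1,1]^D$.

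**Localized objective and constraint.** For a discount factor $\gamma\in(0,1)$, the normalized local occupancy measure of a joint policy $\pi$ is
$$\lambda_i^\pi(s_i,a_i)=(1-\gamma)\sum_{\tau\ge0}\gamma^\tau\,\mathbb P(s_i^\tau=s_i,\ a_i^\tau=a_i\mid\pi).$$
We abbreviate $\lambda_i^{\pi_\theta}$ to $\lambda_i^\theta$. Agent $i$ knows two utilities $f_i$ and $g_i$, and the problem is
$$F^\star=\max_\theta\ F(\theta):=\frac1n\sum_i f_i(\lambda_i^\theta)\quad\text{s.t.}\quad G_i(\theta):=g_i(\lambda_i^\theta)\ge0\ \ \forall i\in\mathcal N.\tag{1}$$

## 3 Noisy primal-dual policy gradient method

### 3.1 Amenable networks and smooth policies

**Assumption 3.1 (amenability).** The degrees of $\mathcal G$ are at most $\Delta$. For every $\alpha>0$ and $V\subseteq\mathcal N$, one can delete at most $\alpha|V|$ edges of the induced graph $\mathcal G[V]$ so that every component has at most $k(\alpha)$ vertices.

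A family of graphs is *amenable* if one $\Delta$ and one function $k(\cdot)$ serve all its members. This condition is also known as local hyperfiniteness, and is equivalent to Property A [17]. Ball growing gives $k(\alpha)=\mathrm{poly}(1/\alpha)$ for graphs of polynomial growth. Separator theorems give the same for bounded-degree graphs with an excluded minor [24].

Call a function $U$ on a probability simplex *regular* if $|U|\le1$, $\|\nabla U\|\le1$, and $\nabla U$ is $1$-Lipschitz. Any utility with a Lipschitz gradient is regular after rescaling.

**Assumption 3.2.** All $f_i$ and $g_i$ are regular. Each $\log\pi^i_{\theta_i}(a_i\mid s_{\mathcal N_i^\kappa})$ is twice continuously differentiable in $\theta_i$, with gradient and Hessian of norm at most $M$, where $M\ge1$.

A *constant* may depend on the accuracy and on $\gamma,\kappa,D,M,\Delta,k(\cdot)$. It never depends on $n$ or on the transition probabilities.

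### 3.2 Local policy gradient estimator

To avoid projections, put $\theta=\sin x$ coordinatewise, with $x_i\in(\mathbb R/2\pi\mathbb Z)^D$. Fix an episode length $H$. Let $R=(\kappa+1)H$, and let $b$ be a constant with $|\mathcal N_i^R|\le b$ for all $i$. For one episode, define
$$Y_j=\frac{1-\gamma}{1-\gamma^H}\sum_{\tau<H}\gamma^\tau\mathbf 1_{(s_j^\tau,a_j^\tau)},\qquad \psi_i=\sum_{\tau<H}\nabla_{x_i}\log\pi^i_{\theta_i}(a_i^\tau\mid s^\tau_{\mathcal N_i^\kappa}),$$
and set $\lambda_j^H(x)=\mathbb E Y_j$.

Suppose that each agent $j$ in a set $J$ holds a regular utility $U_j$, and let
$$\Phi(x)=\sum_{j\in J}\varphi_j(x),\qquad\varphi_j(x)=U_j(\lambda_j^H(x)).\tag{2}$$
From $B$ independent episodes, the agents form
$$\widetilde\lambda_j=\frac1B\sum_{l=1}^BY_j^{(l)},\qquad v_i=\frac1B\sum_{l=1}^B\psi_i^{(l)}\sum_{j\in J\cap\mathcal N_i^R}\big\langle\nabla U_j(\widetilde\lambda_j),Y_j^{(l)}\big\rangle.\tag{3}$$
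The vector $\nabla U_j(\widetilde\lambda_j)$ is the shadow reward of [3]. To compute (3), agent $j$ sends one number per episode to $\mathcal N_j^R$.

**Lemma 3.3.** Let Assumption 3.2 hold and put $L=4bH^2M^2$.

(I) $\|\lambda_j^\theta-\lambda_j^H(x)\|_1\le2\gamma^H$, and $\varphi_j$ depends only on $x_{\mathcal N_j^R}$.

(II) $\nabla\Phi$ is $bL$-Lipschitz.

(III) $\|v_i\|\le bL$ and $\mathbb E\|v_i-\nabla_{x_i}\Phi(x)\|^2\le b^2L^2/B$. Also $\mathbb E\|\widetilde\lambda_j-\lambda_j^H\|^2\le1/B$.

### 3.3 Algorithm design

The initial point $x^0$ is arbitrary. Iteration $t$ has three stages.

**Stage 1 (evaluation).** The agents run $B$ episodes under $\theta^t=\sin x^t$ and compute $\widetilde\lambda_j^t$.

**Stage 2 (multipliers).** One of the two rules below determines $J$ and the utilities $U_j$.

**Stage 3 (noisy policy update).** Agent $i$ computes (3), draws a fresh standard Gaussian vector $\zeta_i^t$, and sets
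$$x_i^{t+1}=x_i^t+h\beta v_i^t+\sqrt{2h}\,\zeta_i^t\pmod{2\pi}.\tag{4}$$
Here $h$ is a step size and $\beta\ge1$ is an inverse temperature.

**Regularized rule.** Take $J=\mathcal N$ and
$$U_j=\frac{f_j-\frac{\eta_\mu}2[g_j]_-^2}{1+2\eta_\mu}.$$
This utility is regular. Its shadow reward is proportional to $\nabla f_j+\mu_j\nabla g_j$ with $\mu_j=\eta_\mu[g_j(\widetilde\lambda_j^t)]_-$. Up to scaling, this is the dual update of [1].

**Multiplicative rule.** The run has $P$ epochs. Each epoch consists of $m$ phases of $t_1$ iterations. Write $\langle\cdot\rangle_p$ for the average over the iterations of epoch $p$. That epoch uses working utilities $f_i^p,g_i^p$ of one of two kinds:

- *Plain:* $f_i^p=f_i$ and $g_i^p=g_i$.
- *Linearized:* $f_i^p$ and $g_i^p$ are the tangent planes of $f_i$ and $g_i$ at the average of $\widetilde\lambda_i^t$ over all earlier epochs. Any base point in the simplex may be used for $p=1$.

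In both cases the working utilities are bounded by $3$, are $1$-Lipschitz, and have $1$-Lipschitz gradients. Starting from $\mu_i^1=1$, the multipliers follow
$$\mu_i^{p+1}=\mu_i^p\big(1-\eta(\widetilde g_i^p-4\epsilon)\big),\qquad\widetilde g_i^p=\big\langle g_i^p(\widetilde\lambda_i^t)\big\rangle_p,\qquad\eta=\epsilon/16.\tag{5}$$

Multipliers may come to differ by factors that grow with $n$, so the agents rescale their gradients locally. Fix $\chi>0$ and put
$$u_j=1+\mu_j^p,\qquad w_i=\max_ju_je^{-\chi d(i,j)}.$$
In phase $\sigma\in\{0,\dots,m-1\}$, agent $i$ rounds $w_i$ up to the nearest number $W_i$ with $\log W_i\in2\chi R(\sigma+m\mathbb Z)$. Then
$$J=\{j:\ W_i=W_j\text{ for all }i\in\mathcal N_j^R\},\qquad U_j=\frac{f_j^p+\mu_j^pg_j^p}{3W_j}.$$
Since $u_j\le W_j$, each $U_j$ is regular. Since $1\le u_j\le1+2^P$, the numbers $w_i$ can be computed by $\mathcal O(P/\chi)$ rounds of scalar messages between neighbors in each epoch.

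**Lemma 3.4.** For any positive weights $u_j$, each agent lies outside $J$ in at most one of the $m$ phases. In every phase,
$$\sum_iW_i\le K\sum_ju_j\qquad\text{for any }K\ge e^{2\chi Rm}\max_j\sum_ie^{-\chi d(i,j)}.$$

With $\chi=\log(2\Delta)$ the last sum is at most $2$, so $K$ can be taken constant.

## 4 Convergence analysis

Assumptions 3.1 and 3.2 are in force through Theorem 4.5. Proofs are in Appendices B–E.

Densities on a torus are taken with respect to the uniform probability measure. Write
$$\mathrm{KL}(q\|\nu)=\int q\log\frac q\nu,\qquad \mathrm I(q\|\nu)=\int q\,\Big\|\nabla\log\frac q\nu\Big\|^2.$$
For the first two results, let $V$ be a set of agents that contains $\mathcal N_j^R$ for every term $j$ of (2). We view $\Phi$ as a function of $x_V$ and let $\nu\propto e^{\beta\Phi}$.

**Lemma 4.1 (log-Sobolev inequality with a boundary defect).** Partition $V$ into blocks of size at most $k$. Let $c$ be the number of terms $j$ for which $\mathcal N_j^R$ meets more than one block. Every positive $C^1$ density $q$ satisfies
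$$\mathrm{KL}(q\|\nu)\le\tfrac12e^{2\beta bk}\,\mathrm I(q\|\nu)+4\beta bc.$$

**Proposition 4.2 (global convergence of the actor).** For every $H$ and $\epsilon_0\in(0,1)$ there are constants $\beta,h,B_0,t_0$ with the following property. Suppose that the agents of $V$ run (3)–(4) for a fixed $\Phi$, with $B\ge B_0$. Then, from any initial point and whatever parameters the other agents use,
$$\mathbb E\,\Phi(x^t)\ge\max\Phi-\epsilon_0|V|\qquad\text{for all }t\ge t_0.$$

**Theorem 4.3 (last iterate).** Suppose that (1) is feasible, and let $\epsilon\in(0,1)$. There are constants $\eta_\mu,H,\beta,h,B,t_0$ such that, under the regularized rule, every $t\ge t_0$ satisfies
$$\mathbb E\,F(\theta^t)\ge F^\star-\epsilon,\qquad\frac1n\sum_i\mathbb E\,[G_i(\theta^t)]_-\le\epsilon.$$

The next theorem protects every agent.

**Theorem 4.4 (safety of every agent).** Suppose that some $\theta$ has $G_i(\theta)\ge\xi>0$ for all $i$. Let $\epsilon\in(0,\xi/7]$ and $\delta\in(0,1)$. Use the plain multiplicative rule with suitable constant parameters and $P=\mathcal O(\epsilon^{-2}\log(n/(\epsilon\delta)))$ epochs, and let $T=Pmt_1$. With probability at least $1-\delta$,
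$$\frac1T\sum_{t<T}G_i(\theta^t)\ge0\qquad\text{for all }i\in\mathcal N.$$
Moreover,
$$\mathbb E\,\frac1T\sum_{t<T}F(\theta^t)\ge F^\star-\frac{20\epsilon}\xi.$$
The number of episodes is at most a constant times $\log(2n/\delta)$.

These averages run over the whole training period. Let $\bar\pi$ be the mixture that draws one common index $t<T$ uniformly and then follows $\pi_{\theta^t}$. If the utilities are concave, Jensen's inequality transfers both bounds to $\bar\pi$. In that case we can also remove the restriction on the benchmark.

**Theorem 4.5 (centralized benchmark).** Let the utilities be concave. Let $F^\star_{\rm cen}$ be the optimal value of (1) over all centralized, history-dependent, randomized policies. Suppose that one such policy satisfies every constraint with margin $\xi>0$, and let $\epsilon\in(0,\xi/7]$ and $\delta\in(0,1)$.

There are a radius $\kappa$, depending only on $\epsilon,\gamma,\Delta,k(\cdot)$, and a tabular softmax parameterization for which the linearized multiplicative rule gives
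$$\mathbb P\big(g_i(\lambda_i^{\bar\pi})\ge0\ \ \forall i\big)\ge1-\delta,\qquad\mathbb E\,\frac1n\sum_if_i(\lambda_i^{\bar\pi})\ge F^\star_{\rm cen}-\frac{20\epsilon}\xi.$$
The number of episodes is at most a constant times $\log(2n/\delta)$. Here the constant also depends on $\max_i|\mathcal S_i||\mathcal A_i|$.

For the converses, call an algorithm *$r$-local* if its output $\theta_i$ is determined by the graph, the random seeds (including those of the environment), and the kernels and utilities in $\mathcal N_i^r$. Running the regularized rule for $t$ iterations is $3Rt$-local.

**Proposition 4.6 (converses).** The following hold with binary states and actions, affine utilities, and a class of state-independent policies satisfying Assumption 3.2.

(I) Consider a bounded-degree family that is closed under induced subgraphs and is not amenable. There is $\epsilon>0$ such that, for every $r$, every $r$-local algorithm has $\mathbb EF(\theta)<F^\star-\epsilon$ on some unconstrained instance on that family.

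(II) On a path with $n\ge2r+3$ agents, every $r$-local algorithm has an instance with margin $\gamma/20$ on which its output $\theta$ is feasible with probability at most $1/2$.

(III) On any graph with $n\ge2$, an algorithm that outputs a safe mixture with probability at least $1/2$ on all instances with margin $\gamma/20$ needs a budget of at least $\log_2(n-1)$ environment steps. This holds even for centralized algorithms.

### 4.1 Technical discussions

**Mixing is not needed.** On a large grid, the dynamics can take a time that grows rapidly with $n$ to approach $\nu$ in total variation. Near-optimality needs only a small relative entropy *per agent*, compared with $\beta$. Lemma 4.1 shows that this quantity falls at a rate set by a single block, until it reaches a floor set by the block boundaries. The blocks appear only in the proof.

**From averages to individual agents.** Multiplicative weights focus the Lagrangian on endangered agents, however few they are. The actor must then be accurate relative to $\sum_j(1+\mu_j)$, for arbitrarily uneven multipliers. The local scales split the Lagrangian into separate problems with bounded coefficients, and Proposition 4.2 solves all of them at once in constant time.

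**Size of the constants.** The main factor is $e^{2\beta bk}$. On graphs of polynomial growth, choosing $\chi=1/(Rm)$ gives $K=\mathrm{poly}(1/\epsilon)$. With the other parameters fixed, Theorem 4.3 then needs $\exp(\mathrm{poly}(1/\epsilon))$ episodes, and Theorem 4.4 needs $\exp(\mathrm{poly}(1/\epsilon))\log(2n/\delta)$ episodes.

## 5 Conclusion

On amenable networks, noisy local gradient updates solve safe MARL with general utilities to global near-optimality. The network size does not affect the number of episodes when safety is measured on average over agents, and it costs a logarithmic factor when every agent must be safe. It remains open whether cooling schedules can substantially improve the dependence on $\epsilon$, and whether the results extend to interactions of unbounded range.

# Supplementary Materials

## Limitations

The results concern scaling in $n$. Their constants are too large to guide practice, and we report no experiments. The constant in Theorem 4.5 is larger still, because the tabular dimension grows with $\kappa$.

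Our transitions have finite range but arbitrary strength, whereas [1] allows unbounded range under a decay condition. Neither model contains the other. The guarantees for individual agents concern time averages or mixtures, and executing a mixture requires a common index.

## A Related work

**Networked MARL.** The methods of [1, 2] reach stationary points. Global guarantees are known for entropy-regularized rewards under a condition on the interaction strength [4], and for natural policy gradient up to a transfer-error term [5]. See [6, 7] for recent results on unconstrained problems. For global constraints, [8] studies Lagrangian stationarity together with feasibility of a policy mixture. To our knowledge, no earlier scalable method reaches the global optimum of (1).

**Noisy dynamics without mixing.** Tracking free energy per site goes back to Holley [10]. Holley and Stroock [11] removed translation invariance in dimensions one and two. The closest algorithmic results concern logit dynamics in binary coordination games, on close-knit graphs [13] and on amenable graphs [12]. Guarantees from small entropy dissipation are developed in [14, 16], and our treatment of discretization follows [15, 16]. Proposition 4.2 carries this line of ideas to arbitrary smooth local objectives with sampled gradients. Theorems 4.4 and 4.5 obtain a guarantee at every site without symmetry or a restriction on dimension.

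**Other ingredients.** The shifted rounding in Lemma 3.4 adapts Baker's technique [19]. Passing from unweighted to weighted partitions is known from [17, 18]. The tangent planes follow the game formulation of convex MDPs [20]. The influence argument for Proposition 4.6(I) is that of [12], applied to hidden signs.

## B Supplementary materials for Section 3

### B.1 Proof of Lemma 3.3

(I) We have $\lambda_j^\theta=(1-\gamma^H)\lambda_j^H+\gamma^H\lambda'$ for a probability vector $\lambda'$, which gives the first claim.

Generate all transitions and actions from independent seeds. By induction, $(s_j^\tau,a_j^\tau)$ is determined by the initial states, seeds and parameters within distance $(\kappa+1)\tau+\kappa$ of $j$. This distance is less than $R$ for $\tau<H$.

(II) Let $\psi=(\psi_i)_{i\in\mathcal N_j^R}$. Then $\|\psi\|^2\le bH^2M^2$, and the block-diagonal matrix $\nabla\psi$ has norm at most $2HM$. For a fixed vector $r$ with $\|r\|\le1$, differentiating the likelihood of an episode in $x_{\mathcal N_j^R}$ gives
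$$\nabla\langle r,\lambda_j^H\rangle=\mathbb E[\langle r,Y_j\rangle\psi],\qquad\nabla^2\langle r,\lambda_j^H\rangle=\mathbb E\big[\langle r,Y_j\rangle(\psi\psi^\top+\nabla\psi)\big].$$
By the chain rule, $\nabla\varphi_j$ is Lipschitz with constant $2bH^2M^2+2HM\le L$. Each agent occurs in at most $b$ terms, so
$$\|\nabla\Phi(x)-\nabla\Phi(y)\|^2\le b\sum_jL^2\|(x-y)_{\mathcal N_j^R}\|^2\le b^2L^2\|x-y\|^2.$$

(III) Since $\|Y_j\|\le1$, we have $\mathbb E\|\widetilde\lambda_j-\lambda_j^H\|^2\le1/B$ and $\|v_i\|\le bHM$.

Let $A=\mathbb E[\psi_iY_j^\top]$ and let $\widetilde A$ be its empirical version. Then $\|A\|\le HM$ and $\mathbb E\|\widetilde A-A\|_F^2\le H^2M^2/B$. Term $j$ contributes the error
$$(\widetilde A-A)\nabla U_j(\widetilde\lambda_j)+A\big(\nabla U_j(\widetilde\lambda_j)-\nabla U_j(\lambda_j^H)\big),$$
whose mean square is at most $4H^2M^2/B\le L^2/B$. By (I), only the at most $b$ terms with $j\in\mathcal N_i^R$ contribute to $\nabla_{x_i}\Phi$. ∎

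### B.2 Proof of Lemma 3.4

The function $i\mapsto\log w_i$ is $\chi$-Lipschitz. If $W$ is not constant on $\mathcal N_j^R$ in phase $\sigma$, then a point of $2\chi R(\sigma+m\mathbb Z)$ lies in $[\log w_j-\chi R,\ \log w_j+\chi R)$. This interval contains exactly one multiple of $2\chi R$, and that multiple determines $\sigma$.

For the second claim, sum the inequality $W_i\le e^{2\chi Rm}\sum_ju_je^{-\chi d(i,j)}$ over $i$. ∎

## C Global convergence of the actor

### C.1 Proof of Lemma 4.1

We use two standard facts [21].

- The uniform measure $\nu_0$ on $(\mathbb R/2\pi\mathbb Z)^l$ satisfies $\mathrm{KL}(q\|\nu_0)\le\frac12\mathrm I(q\|\nu_0)$ for every $l$.
- (Holley–Stroock perturbation.) A measure proportional to $e^\Psi\nu_0$ satisfies the same inequality with $\frac12$ replaced by $\frac12e^{\sup\Psi-\inf\Psi}$.

Call a term *cut* if its ball $\mathcal N_j^R$ meets more than one block. For a block $C$, let $\Phi_C$ be the sum of the terms whose balls lie in $C$, and let $c_C$ count the cut terms whose balls meet $C$. Then $\sum_Cc_C\le bc$. Put $\nu_C\propto e^{\beta\Phi_C}$ and $\nu^\circ=\bigotimes_C\nu_C$.

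Since $|\Phi-\sum_C\Phi_C|\le c$, we have $\log(\nu^\circ/\nu)\le2\beta c$. The chain rule and convexity of relative entropy then give
$$\mathrm{KL}(q\|\nu)\le2\beta c+\mathrm{KL}(q\|\nu^\circ)\le2\beta c+\sum_C\mathbb E_q\,\mathrm{KL}\big(q(\cdot\mid x_{-C})\,\|\,\nu_C\big).$$

For fixed $x_{-C}$, the potentials of $\nu(\cdot\mid x_{-C})$ and $\nu_C$ differ by $c_C$ terms and an additive constant. Hence $\log(\nu(\cdot\mid x_{-C})/\nu_C)\le2\beta c_C$, and
$$\mathrm{KL}(q\|\nu)\le4\beta bc+\sum_C\mathbb E_q\,\mathrm{KL}\big(q(\cdot\mid x_{-C})\,\|\,\nu(\cdot\mid x_{-C})\big).$$

At most $bk$ terms depend on $x_C$, so $\beta\Phi$ oscillates by at most $2\beta bk$ in $x_C$. By the two facts, the summand for $C$ is at most
$$\tfrac12e^{2\beta bk}\,\mathbb E_q\|\nabla_{x_C}\log(q/\nu)\|^2.$$
Summing over $C$ proves the lemma. ∎

### C.2 Proof of Proposition 4.2

Write $N=|V|$. All vectors below are restricted to $V$.

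**Parameters.** Put $\alpha=\epsilon_0/(8b^2)$ and $k=k(\alpha)$. Choose $\beta\ge1$ such that
$$\frac{\Gamma+2}\beta\le\frac{\epsilon_0}2,\qquad\text{where }\Gamma=D\big(2+\log(\beta bL)\big).$$
Let $\Lambda=e^{2\beta bk}$, and choose $h$ and $B_0$ with
$$\Lambda\beta^2b^2L^2\big(B_0^{-1}+h^2\beta^2b^2L^2+2hD\big)\le1.\tag{6}$$

Take as blocks the components that Assumption 3.1 provides for $\mathcal G[V]$. The ball of each term is connected in $\mathcal G[V]$, so a cut ball contains a deleted edge. An edge lies in at most $b$ balls. Therefore $c\le\alpha bN$.

**Initial entropy.** A Gaussian of variance $2h$, wrapped on the circle, has density at most $\sum_{l\in\mathbb Z}e^{-hl^2}\le1+2/\sqrt h$. So for $t\ge1$, the density $q^t$ of $x^t$ is at most $(1+2/\sqrt h)^{ND}$. Also $\nu\ge e^{-2\beta N}$. Hence
$$\mathrm{KL}(q^1\|\nu)\le NE_0,\qquad E_0=2\beta+D\log(1+2/\sqrt h).$$

**One step.** Fix $t\ge1$. For $0\le s\le h$, let $q_s$ be the density of
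$$X_s=x^t+s\beta v^t+\sqrt{2s}\,\zeta^t.$$
For $s>0$ this is a mixture of heat kernels with bounded velocities. It is therefore smooth and positive, and
$$\partial_sq_s=\operatorname{div}\big(\nabla q_s-\beta q_s\,\mathbb E[v^t\mid X_s=\cdot\,]\big).$$
Integration by parts and Young's inequality give
$$\begin{aligned}\frac d{ds}\mathrm{KL}(q_s\|\nu)&=-\mathrm I(q_s\|\nu)+\beta\,\mathbb E\Big\langle\nabla\log\frac{q_s}\nu(X_s),\ v^t-\nabla\Phi(X_s)\Big\rangle\\&\le-\tfrac12\mathrm I(q_s\|\nu)+\tfrac{\beta^2}2\,\mathbb E\|v^t-\nabla\Phi(X_s)\|^2.\end{aligned}$$
By Lemma 3.3, applied conditionally on all current parameters,
$$\mathbb E\|v^t-\nabla\Phi(X_s)\|^2\le2Nb^2L^2\big(B^{-1}+h^2\beta^2b^2L^2+2hD\big).$$
Together with (6) and Lemma 4.1, this yields
$$\frac d{ds}\mathrm{KL}(q_s\|\nu)\le-\frac1\Lambda\big(\mathrm{KL}(q_s\|\nu)-4\beta bc-N\big).\tag{7}$$

The entropy is continuous at $s=0$. Indeed, for fixed $N$, a Gaussian of variance $2s$ shifted by $\mathcal O(s)$ is within $\mathcal O(\sqrt s)$ of the unshifted one in total variation. It is also dominated by a fixed multiple of the unshifted Gaussian of variance $4s$. Since $q^t$ is bounded, the densities $q_s$ are uniformly bounded and converge to $q^t$ in $L^1$.

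We may therefore integrate (7) across successive steps:
$$\mathrm{KL}(q^t\|\nu)\le e^{-(t-1)h/\Lambda}NE_0+4\beta bc+N.$$
For $t\ge t_0:=1+\lceil(\Lambda/h)\log E_0\rceil$, the right side is at most $4\beta bc+2N$.

**From entropy to value.** The gradient of $\Phi$ vanishes at a maximizer $x^\star$, so $\Phi(x^\star+y)\ge\max\Phi-bL\|y\|^2/2$. Integrating over the cube of half-width $(\beta bL)^{-1/2}$ gives
$$\log\int e^{\beta\Phi}\ge\beta\max\Phi-N\Gamma.$$
Since $\int q^t\log q^t\ge0$, we also have $\mathrm{KL}(q^t\|\nu)\ge\log\int e^{\beta\Phi}-\beta\,\mathbb E\Phi(x^t)$. Thus, for $t\ge t_0$,
$$\max\Phi-\mathbb E\Phi(x^t)\le4bc+\frac{N(\Gamma+2)}\beta\le\epsilon_0N.\qquad∎$$

### C.3 Proof of Theorem 4.3

Take $\eta_\mu=6/\epsilon^2$, and choose $H$ and $\epsilon_0$ with $(1+2\eta_\mu)(\epsilon_0+4\gamma^H)\le\epsilon$. Apply Proposition 4.2 with $V=\mathcal N$. Compare with a solution of (1), whose penalty is zero, and use Lemma 3.3(I) at both points. This gives
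$$\mathbb E\Big[F(\theta^t)-\frac{\eta_\mu}{2n}\sum_i[G_i(\theta^t)]_-^2\Big]\ge F^\star-\epsilon.$$
The first claim follows. Since $F(\theta^t)-F^\star+\epsilon\le3$, we also get $\frac1n\sum_i\mathbb E[G_i(\theta^t)]_-^2\le\epsilon^2$. The Cauchy–Schwarz inequality gives the second claim. ∎

## D Proof of Theorems 4.4 and 4.5

Choose the parameters in the following order.

1. Take $H$ with $\gamma^H\le\epsilon/16$, and $m=\lceil24/\epsilon\rceil$.
2. Take constants $\chi$ and $K$ as in Lemma 3.4, and $\epsilon_0=\epsilon/(12K)$.
3. Take $\beta,h,B_0,t_0$ from Proposition 4.2. Set $B=\lceil\max\{B_0,36/\epsilon^2\}\rceil$ and $t_1=mt_0$.
4. Let $P$ be the least positive integer with $P\ge16\epsilon^{-2}\log(4nP/\delta)$.

Let $\mathbb E_p$ denote expectation given the history before epoch $p$. Within that epoch, write
$$\ell_j=f_j^p+\mu_j^pg_j^p,\qquad\mathcal L_p(\theta)=\sum_j\ell_j(\lambda_j^\theta),\qquad Z_p=\sum_j\mu_j^p.$$
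The total weight is $u:=\sum_ju_j=n+Z_p$. Each $\ell_j$ is $u_j$-Lipschitz and bounded by $3u_j$.

### D.1 The actor maximizes every Lagrangian

**Lemma D.1.** $\mathbb E_p\langle\mathcal L_p(\theta^t)\rangle_p\ge\max_\theta\mathcal L_p(\theta)-\epsilon(n+Z_p)$.

*Proof.* Fix a phase, and let $V_W=\{i:W_i=W\}$. If $j\in J\cap V_W$, then $\mathcal N_j^R\subseteq V_W$. Moreover, the agents of $V_W$ receive signals only from $J\cap V_W$. They therefore run (3)–(4) for $\Phi_W=\sum_{j\in J\cap V_W}\varphi_j$.

Apply Proposition 4.2 to each $V_W$, conditionally on the start of the phase. Multiply by $3W$ and sum over $W$. After the first $t_0$ iterations of the phase,
$$\max_\theta\mathcal L_p(\theta)-\mathbb E_p\mathcal L_p(\theta^t)\le3\epsilon_0\sum_iW_i+4\gamma^Hu+6\sum_{j\notin J}u_j.$$
The second term accounts for truncation at both points, and the third for the omitted agents. During the first $t_0$ iterations the gap is at most $6u$. Averaging over the epoch and using Lemma 3.4 bounds the gap by
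$$\big(3\epsilon_0K+4\gamma^H+6/m+6t_0/t_1\big)u\le\epsilon u.\qquad∎$$

### D.2 The multipliers

Put $F_p=\langle\frac1n\sum_if_i^p(\lambda_i^{\theta^t})\rangle_p$ and $\bar e_i=\frac1T\sum_{t<T}\|\widetilde\lambda_i^t-\lambda_i^{\theta^t}\|$.

**Lemma D.2.** Suppose that a number $F^\circ\ge-3$ satisfies, in every epoch,
$$\max_\theta\mathcal L_p(\theta)\ge nF^\circ+7\epsilon Z_p-\epsilon(n+Z_p).\tag{8}$$
Then $\mathbb E\frac1P\sum_pF_p\ge F^\circ-3\epsilon$ and $\mathbb E\bar e_i\le\epsilon/3$. With probability at least $1-\delta$, every agent satisfies
$$\frac1P\sum_p\widetilde g_i^p\ge2\epsilon\qquad\text{and}\qquad\bar e_i\le\epsilon.$$

*Proof.* Each summand of $\bar e_i$ lies in $[0,\sqrt2]$ and has conditional mean at most $B^{-1/2}+2\gamma^H\le\epsilon/3$. The Azuma–Hoeffding inequality gives
$$\mathbb P(\bar e_i>\epsilon)\le e^{-4T\epsilon^2/9}\le\frac\delta{2n}.\tag{9}$$

By (5), the same bound on the conditional mean, Lemma D.1 and (8),
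$$\begin{aligned}\mathbb E_pZ_{p+1}-Z_p&\le-\eta\big(\mathbb E_p\langle\mathcal L_p(\theta^t)\rangle_p-n\,\mathbb E_pF_p-5\epsilon Z_p\big)\\&\le\eta n\big(\mathbb E_pF_p-F^\circ+2\epsilon\big).\end{aligned}$$
Since $|\widetilde g_i^p-4\epsilon|\le4$, the multipliers stay positive. Summing from $Z_1=n$ gives
$$0\le\mathbb EZ_{P+1}\le n+\eta nP\Big(\mathbb E\frac1P\sum_pF_p-F^\circ+2\epsilon\Big).\tag{10}$$
As $\eta P\ge1/\epsilon$, this proves the bound on the objective.

The right side of (10) is at most $n(1+8\eta P)\le2nP$. By Markov's inequality, with probability at least $1-\delta/2$, all agents have
$$\log\mu_i^{P+1}\le\log(4nP/\delta)\le\eta\epsilon P.$$
On the other hand, $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, and $16\eta^2=\eta\epsilon$. So
$$\log\mu_i^{P+1}\ge-\eta\sum_p(\widetilde g_i^p-4\epsilon)-\eta\epsilon P.$$
The last two displays give $\frac1P\sum_p\widetilde g_i^p\ge2\epsilon$. A union bound with (9) finishes the proof. ∎

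### D.3 Proof of Theorem 4.4

Let $\theta^\star$ solve (1), let $\theta'$ have margin $\xi$, and put $\omega=7\epsilon/\xi\le1$. Then
$$\max_\theta\mathcal L_p(\theta)\ge(1-\omega)\mathcal L_p(\theta^\star)+\omega\mathcal L_p(\theta')\ge n(F^\star-2\omega)+7\epsilon Z_p.\tag{11}$$
Thus (8) holds with $F^\circ=F^\star-14\epsilon/\xi$. Since $\xi\le1$, Lemma D.2 gives the bound on the objective. On the event of that lemma,
$$\frac1T\sum_{t<T}G_i(\theta^t)\ge\frac1P\sum_p\widetilde g_i^p-\bar e_i\ge0\qquad\text{for all }i.\qquad∎$$

### D.4 Proof of Theorem 4.5

We use the policies $\pi^i_{\theta_i}(a\mid o)\propto\exp(\varrho\,\theta_{i,o,a})$, where $o=s_{\mathcal N_i^\kappa}$ and $\varrho>0$ is a scale. After padding with unused coordinates, they satisfy Assumption 3.2 with $D$ and $M$ independent of $n$.

**Lemma D.3.** There are $\kappa$, depending only on $\epsilon,\gamma,\Delta,k(\cdot)$, and $\varrho$, depending also on $\max_i|\mathcal A_i|$, with the following property. For all weights $u_j>0$ with sum $u$, and all local rewards with $\|r_j\|_\infty\le3u_j$,
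$$\max_\theta\sum_j\langle r_j,\lambda_j^\theta\rangle\ge\sup_\pi\sum_j\langle r_j,\lambda_j^\pi\rangle-\epsilon u,$$
where the supremum is over centralized policies.

*Proof.* Fix an integer $H'$ and a number $\epsilon'>0$, and let $b'$ bound the size of the balls of radius $H'$.

*A weighted partition.* Apply Lemma 3.4 with radius $H'$ and $\lceil2/\epsilon'\rceil$ phases, and call its constant $K'$. In some phase, the agents outside $J$ have total weight at most $\epsilon'u/2$. In that phase, split each $V_W$ by Assumption 3.1 with $\alpha=\epsilon'/(2b'K')$. The agents of $J$ whose balls are cut have total weight at most $\alpha b'\sum_iW_i\le\epsilon'u/2$.

We obtain connected blocks of size at most $\kappa:=k(\alpha)$. For a block $C$, put $I_C=\{j:\mathcal N_j^{H'}\subseteq C\}$. The agents outside $\bigcup_CI_C$ have total weight at most $\epsilon'u$.

*A deterministic local policy.* Let $Q^\circ$ be the optimal $H'$-step discounted Q-function for the reward $\sum_C\sum_{j\in I_C}r_j$. By induction on $l\le H'$, the optimal $l$-step Q-function is a sum over blocks, where the term for $C$ depends only on agents within distance $l-1$ of $I_C$. Indeed, taking an expectation enlarges each support by one hop, and the maximization separates because the supports stay disjoint. Hence $Q^\circ=\sum_CQ_C(s_C,a_C)$, and $Q^\circ$ has a deterministic $\kappa$-hop greedy policy.

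Let $Q^\star$ be the optimal Q-function for $\sum_jr_j$. Then
$$\|Q^\star-Q^\circ\|_\infty\le\frac{3(\epsilon'+\gamma^{H'})u}{1-\gamma}.$$
A policy that is greedy for $Q^\circ$ loses at most $2\|Q^\star-Q^\circ\|_\infty/(1-\gamma)$ in unnormalized value [22]. Its normalized loss is therefore at most $6(\epsilon'+\gamma^{H'})u/(1-\gamma)$.

*Softmax approximation.* Some $\theta$ takes each prescribed action with probability at least $1-\vartheta$, where $\vartheta=e^{-2\varrho}\max_i|\mathcal A_i|$. Let $b''$ bound the size of the balls of radius $(\kappa+1)H'$. Couple the two policies through the same initial state and transition seeds. As in Lemma 3.3(I), the first $H'$ steps of agent $j$ coincide unless one of at most $b''H'$ actions deviates. This costs at most $6(b''H'\vartheta+\gamma^{H'})u$.

Choose $H'$ large and $\epsilon'$ small, which fixes $\kappa$. Then choose $\varrho$ large. ∎

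We now prove the theorem. Under the linearized rule, each $\ell_j$ is affine. On the simplex it therefore equals $\langle r_j,\cdot\rangle$ with $\|r_j\|_\infty\le3u_j$. By concavity, $\ell_j\ge f_j+\mu_j^pg_j$.

Repeat (11) with an optimal centralized policy, which exists because the set of occupancy measures is compact, and with the policy of margin $\xi$. Lemma D.3 then gives (8) with $F^\circ=F^\star_{\rm cen}-14\epsilon/\xi$, so Lemma D.2 applies.

It remains to pass from the tangent planes to the utilities. Fix $i$. Let $y^p=\langle\widetilde\lambda_i^t\rangle_p$, let $\bar y^p$ be the mean of $y^1,\dots,y^p$, and let $\bar y^0$ be the first base point. We have $\bar y^p-\bar y^{p-1}=(y^p-\bar y^{p-1})/p$, and this vector has squared norm at most $2/p^2$. Smoothness gives
$$p\,g_i(\bar y^p)\ge(p-1)\,g_i(\bar y^{p-1})+g_i^p(y^p)-1/p.$$
Here $g_i^p(y^p)=\widetilde g_i^p$ because $g_i^p$ is affine. Sum over $p$, and use $(1+\log P)/P\le\epsilon$ and $\|\lambda_i^{\bar\pi}-\bar y^P\|\le\bar e_i$. We get
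$$g_i(\lambda_i^{\bar\pi})\ge\frac1P\sum_p\widetilde g_i^p-\epsilon-\bar e_i,$$
which is nonnegative for all $i$ on the event of Lemma D.2.

The same argument for $f_i$ gives
$$\frac1n\sum_if_i(\lambda_i^{\bar\pi})\ge\frac1P\sum_pF_p-\epsilon-\frac2n\sum_i\bar e_i.$$
The expectation of the right side is at least $F^\circ-5\epsilon\ge F^\star_{\rm cen}-20\epsilon/\xi$. ∎

## E Proof of Proposition 4.6

Let $\mathcal S_i=\{0,1\}$ and $\mathcal A_i=\{\pm1\}$, with all initial states equal to $0$. The policies are $\pi^i_{\theta_i}(a)=(1+(1-\vartheta)\theta_ia)/2$ for a fixed $\vartheta\in(0,1)$. Each instance is indexed by a hidden uniform vector $z\in\{\pm1\}^n$. An edge $ij$ is *satisfied* if $a_ia_j=z_iz_j$.

**(I)** There is $\alpha\in(0,1)$ such that, for every $k$, some graph of the family cannot be split into components of size at most $k$ by deleting $\alpha n$ edges. Put $\epsilon=\vartheta=\gamma\alpha^2/(16\Delta^2)$.

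Let $\mathbb P_i(1\mid s,a)$ be the number of satisfied edges at $i$ divided by $\Delta$, and let $f_i=\lambda_i(s_i=1)/2$. Then $F$ is $\gamma/(n\Delta)$ times the expected number of satisfied edges. The choice $\theta=z$ violates each edge with probability at most $\vartheta$.

Suppose that an $r$-local algorithm is $\epsilon$-optimal for every $z$. Then actions drawn from its output violate at most $2\Delta\epsilon n/\gamma$ edges in expectation. Fix all seeds, including those that draw the actions, so that this bound still holds on average over $z$.

Each $a_i$ is now an even function of $z_{\mathcal N_i^{r+1}}$, so $y_i=a_iz_i$ is odd. In terms of its Fourier coefficients,
$$\iota_i(l)=\sum_{S\ni l}\frac{\widehat y_i(S)^2}{|S|}$$
is therefore a probability distribution on $\mathcal N_i^{r+1}$. By Cauchy–Schwarz and Parseval,
$$\|\iota_i-\iota_j\|_1\le\sum_S\big|\widehat y_i(S)^2-\widehat y_j(S)^2\big|\le4\sqrt{\mathbb P(y_i\ne y_j)}.$$

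Correlated sampling [23] draws a label with law $\iota_i$ for every $i$, so that the labels of $i$ and $j$ differ with probability at most $\|\iota_i-\iota_j\|_1$. Delete the edges whose labels differ. An edge is violated exactly when $y_i\ne y_j$, so the expected number of deleted edges is at most
$$4\sqrt{\frac{\Delta n}2\cdot\frac{2\Delta\epsilon n}\gamma}=\alpha n.$$
Every remaining component lies within distance $r+1$ of its label, so its size is bounded in terms of $r$ and $\Delta$. For a suitable graph of the family, this contradicts the choice of $\alpha$.

For the last two parts, take $\vartheta=1/10$, $f_i=0$ and $g_i=(\lambda_i(s_i=1)-0.55\gamma)/2$.

**(II)** For $i<n$, let the next state of agent $i$ indicate whether the edge $(i,i+1)$ is satisfied. Give agent $n$ a constant state and $g_n\equiv1$. The choice $\theta=z$ has margin at least $\gamma/20$.

Feasibility forces $\theta_i\theta_{i+1}z_iz_{i+1}>0$ for all $i<n$, and hence $\theta_1\theta_nz_1z_n>0$. The edge signs $z_iz_{i+1}$ are independent and uniform, and their product is $z_1z_n$. Neither $\theta_1$ nor $\theta_n$ depends on the sign of the edge $(r+2,r+3)$. So the probability of feasibility, averaged over $z$, is at most $1/2$.

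**(III)** Let $\mathbb P_i(1\mid s,a)=1/2+a_iz_i/6$. The choice $\theta=z$ has margin $\gamma/20$. A safe mixture has $z_i\,\mathbb Ea_i>0$ for every $i$, so it determines $z$.

After $\tau$ environment steps, the posterior of $z$ is a product measure, and the odds in each coordinate lie between $2^{-\tau}$ and $2^\tau$. The probability of success is therefore at most
$$\Big(1-\frac1{1+2^\tau}\Big)^n\le\exp\Big(-\frac n{1+2^\tau}\Big).$$
This is at least $1/2$ only if $2^\tau\ge n-1$. ∎
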